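# Verification under TSO: A Classification of the ω-Categorical Data Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** State reachability under total store ordering (TSO) is known to be undecidable when threads can test values from an infinite domain for equality and disequality. We ask which tests on infinite data keep the problem decidable, and we answer this for every ω-categorical data theory with finitely many relations. For programs without the atomic read-write operation there are exactly four outcomes: the problem is NL-complete, $\mathbf F_{\omega^\omega}$-complete, $\mathbf F_{\omega^{\omega^2}}$-complete, or undecidable. The third case includes programs whose only test is disequality, which are therefore strictly harder to verify than programs with finite data. With atomic read-writes, this case becomes undecidable and the others are unchanged. We also classify all finite sets of equality, disequality, order and gap relations over the naturals and the reals.

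## 1 Introduction

Multiprocessors do not make a write visible to all threads at once. In the TSO model of the x86 architecture, a write first waits in an unbounded FIFO buffer. If the data domain is finite, these buffers behave like lossy channels, and state reachability is decidable [7]. Many protocols, however, manipulate identifiers, tickets or version numbers from an infinite domain.

Abdulla, Atig, Furbach and Garg [3] introduced a model of such programs, parameterized by a *data theory*: a domain together with the relations that a thread may test. They proved that reachability is undecidable once both $=$ and $\neq$ are available, and they recovered decidability by bounding the number of context switches.

Their model has two features that we examine here. The set of tests need not be closed under negation, so a thread may be able to confirm that two values differ without being able to confirm that they agree. Moreover, the atomic read-write operation performs an equality test of its own. This leads to the following question. *If runs are unrestricted, is there a decidable data theory that offers more than a finite domain does?*

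We answer the question for all ω-categorical theories with finitely many relations. This class includes equality, dense orders, equivalence relations, the random graph, and all structures whose relations are first-order definable in one of these. With atomic read-writes the answer is no. Without them there is, up to homomorphic equivalence, exactly one such family: values carry one of finitely many colours, and they are otherwise compared only by disequality. For this family, reachability is complete for the fast-growing class $\mathbf F_{\omega^{\omega^2}}$, which lies strictly above the class $\mathbf F_{\omega^\omega}$ of finite data.

The proof has three parts. First, a Ramsey argument shows that each of the remaining theories lets a program detect a skipped write, which gives undecidability. Second, we show that disequality suffices to manage alphabets that are created during the run. A letter is a position in a list of values, and disequality tests certify lower bounds on that position. This gives the hardness result. Third, we attach a polynomial to each configuration of a shortest run and bound the run through the leading monomials. This gives the matching upper bound.

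## 2 Related Work

The closest work is [3]. Its undecidability proof uses both $=$ and $\neq$ and starts from lossy channel systems with data [1]. We reuse its idea of a second thread that relays writes, with a separator after each message. Our version works without an equality test. In particular, it shows that $<$ alone is undecidable, even without atomic read-writes.

For finite data, reachability under TSO is $\mathbf F_{\omega^\omega}$-complete [7, 10, 19]. Parameterized verification with data is studied in [4, 5], whereas each of our programs has a fixed set of threads.

Goubault-Larrecq [12] verifies polynomial programs with disequality guards that communicate over lossy channels with a finite message alphabet. In our setting the messages carry the data. Combining leading monomials with Higman's order is an idea from equivariant commutative algebra [6, 11].

For Petri nets with homogeneous data, a decidability dichotomy has been conjectured and proved in special cases [15]. The guards there are closed under negation. Coverability is $\mathbf F_{\omega^\omega}$-complete for unordered data nets [16] and $\mathbf F_{\omega^{\omega^\omega}}$-complete for ordered ones [13]. We are not aware of a published verification problem that is complete for $\mathbf F_{\omega^{\omega^2}}$.

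Our lower bound follows the scheme of computing a fast-growing function and then its inverse [10]. It uses the wreath product order on words [20] and norm-bounded predecessors as in [9].

## 3 Total Store Order (TSO)

**Data theories.** A data theory $\mathbb D=(D,\mathsf{Rl},0)$ consists of a domain, a finite set of relations of any arity, and an initial value. Homomorphisms preserve the relations and $0$. Two theories are *equivalent* if there are homomorphisms in both directions.

A theory is *ω-categorical* if $D$ is finite or countable and, for each $m$, its automorphism group has finitely many orbits on $D^m$. It is *disequational* if $D$ is finite or countable and has a finite partition into *colours* such that every relation is a positive Boolean combination of colour tests and disequalities $x\neq y$. Finite theories are disequational, and so is $(\mathbb N,\{\neq\},0)$.

**Programs.** We use the model of [3]. A program consists of finitely many threads and shared variables. A thread is a finite automaton with private registers. Its transitions carry the following operations:

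- a copy $r_1:=r_2$, or a guess $r:=\circledast$ of an arbitrary value;
- a test $\mathsf{rl}(r_1,\dots,r_m)$ with $\mathsf{rl}\in\mathsf{Rl}$, which is enabled only if it holds;
- a read $\mathsf{rd}(x,r)$, a write $\mathsf{wt}(x,r)$, or an atomic read-write $\mathsf{arw}(x,r_1,r_2)$.

We call a relation *definable* if it has an existential positive definition from $\mathsf{Rl}$ and the constant $0$. Equality may be used only if it belongs to $\mathsf{Rl}$. A thread can test any definable relation by guessing witnesses and keeping $0$ in a spare register.

**TSO semantics.** All registers and variables start at $0$. A write is appended to the FIFO buffer of its thread. At any time, the oldest write of a buffer may be removed and applied to the memory. A read of $x$ returns the newest write on $x$ in the thread's own buffer, or the memory value if there is none. The operation $\mathsf{arw}(x,r_1,r_2)$ requires that the thread's buffer is empty and that $x$ holds the value of $r_1$. It sets $x$ to the value of $r_2$.

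**The reachability problems.** $\mathtt{Reach}[\mathbb D]$ asks whether a given state of a given thread is reachable. $\mathtt{Reach}^{rw}[\mathbb D]$ is its restriction to programs without $\mathsf{arw}$. A homomorphism maps runs to runs, so equivalent theories have the same positive instances.

**Complexity classes.** Following [18], let $F_0(n)=n+1$, $F_{\alpha+1}(n)=F_\alpha^{n+1}(n)$ and $F_\lambda(n)=F_{\lambda(n)}(n)$. The fundamental sequences are $(\gamma+\omega^{\delta+1})(n)=\gamma+\omega^\delta(n+1)$ and $(\gamma+\omega^\lambda)(n)=\gamma+\omega^{\lambda(n)}$. The class $\mathbf F_\alpha$ contains the problems solvable in time $F_\alpha(p(n))$, where $p$ comes from a lower level of the hierarchy. Reductions also come from lower levels. Acceptance by Turing machines running in time $F_\alpha$ is $\mathbf F_\alpha$-complete.

We can now state our results.

**Theorem 1.** *Let $\mathbb D$ be an ω-categorical data theory. The first row that applies gives the complexity of both problems.*

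| $\mathbb D$ is equivalent to | $\mathtt{Reach}^{rw}[\mathbb D]$ | $\mathtt{Reach}[\mathbb D]$ |
|---|---|---|
| a one-element theory | NL-complete | NL-complete |
| a finite theory | $\mathbf F_{\omega^\omega}$-complete | $\mathbf F_{\omega^\omega}$-complete |
| a disequational theory | $\mathbf F_{\omega^{\omega^2}}$-complete | undecidable |
| none of these | undecidable | undecidable |

The theories of [3] are not all ω-categorical, but the same tools classify them. Write $x<_ny$ for $x+n<y$ and $x\le_ny$ for $x+n\le y$. We identify $<_0$ with $<$ and $\le_0$ with $\le$.

**Theorem 2.** *Let $D$ be $\mathbb N$ or $\mathbb R$, and let $\mathsf{Rl}$ be a finite subset of $\{=,\neq\}\cup\{<_n,\le_n\mid n\in\mathbb N\}$. The complexities are those of the first row if $\mathsf{Rl}\subseteq\{=,\le\}$, of the third row if $\mathsf{Rl}=\{\neq\}$, and of the last row otherwise.*

All lower bounds in both theorems hold for two threads.

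## 4 Lossy Channels under TSO

Fix a nonempty definable set $U\subseteq D\setminus\{0\}$. A *channel machine* has a finite control, registers over $U$, and one lossy FIFO channel. A message consists of a label from a finite alphabet and a value from $U$. The machine can copy and guess values, test definable relations, send and receive. Its registers start with guessed values.

**Lemma 1.** *State reachability for channel machines reduces in polynomial time to $\mathtt{Reach}^{rw}[\mathbb D]$. If the machine may also test equality, it reduces to $\mathtt{Reach}[\mathbb D]$.*

*Proof.* We use variables $x_a,y_a$ for each label $a$ and for an additional separator $\#$. Define
$$\begin{aligned}
\mathsf{put}_x(a,r)&:\quad \mathsf{wt}(x_a,r);\ \mathsf{wt}(x_a,0);\ \mathsf{wt}(x_\#,r);\ \mathsf{wt}(x_\#,0),\\
\mathsf{get}_x(a,r)&:\quad \mathsf{rd}(x_a,r);\ r\in U;\ \mathsf{rd}(x_\#,r');\ r'\in U,
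\end{aligned}$$
and likewise for $y$. The main thread runs the machine, sending with $\mathsf{put}_x$ and receiving with $\mathsf{get}_y$. A relay thread repeatedly chooses $a$ and executes $\mathsf{get}_x(a,r);\mathsf{put}_y(a,r)$.

Only the main thread writes the $x$-variables, so at most one of them is nonzero in memory at any time. Between two data reads, the relay sees $x_\#\neq0$. Successive gets therefore read different puts, in the order in which they were issued. The same holds for $y$. Hence the received messages form a subsequence of the messages sent earlier.

Conversely, consider a run of the machine. After each put, we flush the buffer of the main thread. If the message is received later, the relay reads it during this flush and leaves its own four writes buffered. These are flushed during the corresponding receive.

An equality test is simulated by $\mathsf{wt}(z,r_1);\mathsf{arw}(z,r_2,r_2)$ on a private variable $z$. The schedule above allows the main thread to empty its buffer for this. ∎

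**Tapes.** We treat the channel as a *tape* of cells followed by an end marker. In a *pass*, the machine receives everything up to the marker and sends a modified tape. If the marker is lost, the pass never ends. Our machines accept only after a complete pass, so we may assume that cells are lost only between passes.

The machine can *pin* a bounded number of cells. It gives each a special mark, keeps its value in a register, and blocks if a later pass fails to find the mark.

## 5 State Reachability with a Seal

A seal is a test that reveals whether cells have been lost. Each cell carries a single value, so losses can splice together pieces of different tuples. The definition takes this into account.

**Definition 1.** A *seal* consists of numbers $1\le s<m$, a tuple $c$ over $U$, tuples $w_0,w_1,\ldots\in U^m$, and disjoint definable relations $\mathsf{Int}$ (intact) and $\mathsf{Br}$ (broken) such that

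1. $\mathsf{Int}(c,w_i)$ holds for all $i$;
2. $\mathsf{Br}(c,w_{i_1}(1),\dots,w_{i_m}(m))$ holds whenever $i_1\le\dots\le i_m$ and $i_s<i_{s+1}$.

**Theorem 3.** *If $\mathbb D$ has a seal, then $\mathtt{Reach}^{rw}[\mathbb D]$ is undecidable. If it has a seal once equality is added to $\mathsf{Rl}$, with $U$ definable in $\mathbb D$ itself, then $\mathtt{Reach}[\mathbb D]$ is undecidable.*

*Proof.* By Lemma 1, it suffices to reduce the halting problem to channel machines. Each cell has an *index* in $\{1,\dots,m\}$ as part of its label. A *block* is a sequence of $m$ cells with indices $s+1,\dots,m,1,\dots,s$. The machine guesses $c$ and a tape, and then works in three phases.

*Audit.* The machine considers all cells $p_1<\dots<p_m$ with indices $1,\dots,m$ that have at least $m+1$ cells between $p_s$ and $p_{s+1}$. It tests $\mathsf{Br}$ on $c$ and their values. This takes $2m+1$ nested loops over the cells. Each loop first flags all cells. It then repeatedly pins a flagged cell, runs its body, and removes the pin and the flag. It ends when a pass finds none of its flags. Thus, despite losses, all required tests hold on the tape $W$ that remains after the audit.

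*Simulation.* The machine writes an initial configuration of the Turing machine into the labels, between two delimiters. It simulates one step per pass, keeping all values and indices. It blocks if it runs out of space.

*Inspection.* If the Turing machine halts, one pass checks that the tape is a sequence of blocks $B_1\cdots B_N$ with both delimiters in $B_2\cdots B_{N-1}$. For each $1<i<N$, it tests $\mathsf{Int}$ on $c$, the last $s$ values of $B_{i-1}$, and the first $m-s$ values of $B_{i+1}$.

Suppose that the inspection succeeds. If $W$ had more than $m$ cells between $B_{i-1}$ and $B_{i+1}$, the tested tuple would also satisfy $\mathsf{Br}$, which is impossible. So nothing between the delimiters was lost after the audit, and the simulation was faithful.

Conversely, suppose that the Turing machine halts. Take $N$ large, lose nothing, and fill $B_i$ with the last $m-s$ entries of $w_{i-1}$ followed by the first $s$ entries of $w_{i+1}$. The inspection succeeds by Condition 1. In the audit, if $p_s$ lies in $B_i$, then $p_{s+1}$ lies in some $B_{i'}$ with $i'\ge i+3$. Their values come from $w_{i+1}$ and $w_{i'-1}$, so Condition 2 applies. ∎

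**Cores.** Bodirsky [8] proved that every ω-categorical structure is homomorphically equivalent to a *model-complete core*. This is a finite or ω-categorical structure in which all endomorphisms are embeddings and every orbit of tuples has a primitive positive definition, possibly using equality.

We apply this to $\mathbb D$ with $\{0\}$ as a unary relation. The core maps injectively into $\mathbb D$, so this relation is again a singleton $\{0\}$. We obtain an equivalent data theory $\mathbb C$ with domain $C$, which we call the *core* of $\mathbb D$.

Call a tuple *proper* if its entries are distinct and nonzero. In the definition of an orbit of proper tuples, all atoms $x=y$ and $x=0$ can be eliminated by substitution, because they never identify a free variable with another one or with $0$. Hence:

> In $\mathbb C$, every orbit of proper tuples is definable. So are $U=C\setminus\{0\}$ and disequality on $U$, since they are finite unions of such orbits.

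**Lemma 2.** *If the core of an ω-categorical theory has no seal over $U=C\setminus\{0\}$, then it is disequational.*

The proof is in Appendix A.

## 6 State Reachability with Disequality

### 6.1 Lower-bound

**Theorem 4.** *Suppose that $U\subseteq D\setminus\{0\}$ is infinite and definable, and that disequality on $U$ is definable. Then $\mathtt{Reach}^{rw}[\mathbb D]$ is $\mathbf F_{\omega^{\omega^2}}$-hard.*

Fix a Turing machine running in time $F_{\omega^{\omega^2}}$ and an input of length $N$, and put $k=N+2$. We construct a channel machine that produces a large number of tokens, simulates the Turing machine on them, and then undoes the production. Losses never increase a certain potential, so the last phase can succeed only if the simulation lost nothing.

**A well-order on words.** Our letters are the ordinals up to $\omega k$. To compare two different words, take the largest letter $a$ that occurs in either. The word with fewer occurrences of $a$ is smaller. If the numbers agree, split both words at the occurrences of $a$ and compare the first pair of different segments.

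Induction on the largest letter shows that this is a well-order, compatible with concatenation, with least element $\varepsilon$. In particular, deleting or lowering a letter makes a word smaller.

Consider an occurrence of a letter $\omega j+m$ with $m\ge1$. Its *scope* is the maximal factor around it with letters at most $\omega(j+1)$. The occurrences of $\omega(j+1)$ in the scope are its *keys*. A word is *admissible* if every such occurrence has at least $m-1$ keys. There are finitely many admissible words of each length.

For a letter $a>0$ and $d\in\mathbb N$, put $a[d]=a-1$ if $a$ is a successor, and $a[d]=\omega j+d+1$ if $a=\omega(j+1)$. Let $v$ be a nonempty admissible word that does not end in $0$. By considering its longest nondecreasing suffix, we can write $v$ in exactly one of two forms, with $a>0$ and $ay$ nondecreasing. For $\ell\ge1$, we define $v\langle\ell\rangle$ accordingly:
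$$\begin{aligned}
v&=x\,a\,y,& v\langle\ell\rangle&=x\,b^\ell y &&\text{($x$ is empty or ends in a letter $>a$)},\\
v&=x\,0\,a\,y,& v\langle\ell\rangle&=x\,a\,b^\ell y.
\end{aligned}$$
Here $b=a[d]$, where $d$ counts the occurrences of $a$ in the maximal factor of $v\langle\ell\rangle$ around $b^\ell$ with letters at most $a$.

**Lemma 3.** *The word $v\langle\ell\rangle$ is admissible and smaller than $v$. Every admissible $z$ with $v\langle\ell\rangle\le z<v$ has length at least $\ell$. Moreover, every admissible word $u$ is the immediate admissible predecessor of $u0$.*

**The potential.** For an admissible word $v\neq\varepsilon$, let $P_n(v)$ be the largest admissible word below $v$ of length at most $n$. Define
$$\Phi(\varepsilon,n)=n,\qquad \Phi(v,n)=\Phi(P_n(v),2n).$$
Since $P_n(v)$ is monotone in $v$ and $n$, induction on $v$ shows that $\Phi(v,n)\ge n$ and that $\Phi$ is monotone in both arguments. Lemma 3 gives
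$$\begin{aligned}
\Phi(v,n)&=\Phi(v\langle\ell\rangle,n)&&\text{if }\ell>n,\\
\Phi(u0,n)&=\Phi(u,n)&&\text{if }|u|>n,\\
\Phi(u0,n)&\le\Phi(u,2n)&&\text{always.}
\end{aligned}\tag{1}$$
Let $\top$ be the one-letter word $\omega k$. Put $n_0=N+5$ and $M=\Phi(\top,n_0)$.

**Lemma 4.** $M>F_{\omega^{\omega^2}}(N)$.

Lemmas 3 and 4 are proved in Appendix B.

**Representing words by data.** We use the labels
$$K_0<S_0<K_1<\dots<S_{k-1}<K_k.$$
A $K_j$-cell has *raw height* $\omega j$. The scope of an $S_j$-cell is the maximal factor around it with labels at most $K_{j+1}$. Let $c_1,\dots,c_p$ be the values of the $K_{j+1}$-cells in this scope, from left to right. The raw height of the cell is $\omega j+m$, where $m$ is the first index such that $c_m$ equals its value, and $m=p+1$ if there is no such index.

For $1\le m\le p+1$, this representation supports two one-sided operations:

- Testing that the value differs from $c_1,\dots,c_{m-1}$ certifies raw height *at least* $\omega j+m$.
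- Writing $c_m$, or any value if $m=p+1$, produces raw height *at most* $\omega j+m$.

Losing a key can raise the raw heights of other cells. The order on words is chosen so that the loss of the key outweighs this gain.

The tape also contains a pinned *cursor*, written $\mid$ and ignored in scopes. We keep the labels to its right nondecreasing. To the left of the cursor, the *height* of a cell is its raw height. To the right, it is the maximum raw height from the cursor up to and including that cell. The heights of a tape $T$ form an admissible word $h(T)$, since $S_j$-cells to the right of the cursor share one scope. This word is nondecreasing after the cursor by definition, so the machine never has to check that property.

Finally, the tape holds a number $n$ of *tokens*. A cell carries at most one token. Spare tokens are separate messages that $h$ ignores. The machine can move tokens freely, and a token becomes spare when the machine removes its cell.

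**Rules.** The machine uses the following rules. Here $ay$ is nondecreasing, and R1 and R2 have the side conditions from the definition of $v\langle\ell\rangle$.
$$\begin{array}{llcl}
\text{(R0)}& x\,a\mid y&\leftrightarrow& x\mid a\,y\\
\text{(R1)}& x\mid a\,y&\leftrightarrow& x\mid b^\ell y\\
\text{(R2)}& x\,0\,a\mid y&\leftrightarrow& x\,a\mid b^\ell y\\
\text{(R3)}& x\,0\mid\varepsilon&\leftrightarrow& x\mid\varepsilon
\end{array}$$

**Lemma 5.** *Losses increase neither $h$ nor $n$. Each rule can be implemented in either direction, using only disequality tests, so that the following hold.*

1. *The rewriting takes place in a single pass. If this pass reads $T$ and writes $T'$, then some instance of the rule on admissible words has source at most $h(T)$ and target at least $h(T')$, letter by letter.*
2. *Call a tape clean if its $K$-cells have distinct values and all heights equal raw heights. A clean tape that represents the source of an instance can be turned into a clean tape that represents its target.*

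The proof is in Appendix C.

*Proof of Theorem 4.* By Lemma 1, it suffices to construct a channel machine. It starts with one $K_k$-cell and $n_0$ tokens. It may use R0 freely in Phases 1 and 3.

1. The machine performs rounds until the word is empty. In a round, it applies R1–R3 from left to right, at least once in total. Then, in one pass, it checks that every cell carries a token and doubles the number of tokens.
2. It simulates the Turing machine, using the tokens as tape cells, and continues only on acceptance.
3. It applies R1–R3 from right to left. For R1 and R2, the rewriting pass checks that $\ell>n$: all tokens lie on $b^\ell$, and some cell of $b^\ell$ has none. For R3, the pass either checks in the same way that $|x|>n$, or halves an even number of tokens. The machine accepts if a pass finds one $K_k$-cell, no other cell, and $n_0$ tokens.

Consider an accepting run. Suppose that a round starts at $(v,n)$ and its last pass reads $(v',n')$. Lemmas 3 and 5 give $v'<v$, and the check gives $|v'|\le n'\le n$. Thus $v'\le P_n(v)$ and $\Phi(v',2n')\le\Phi(v,n)$. Hence Phase 2 starts with at most $M$ tokens. By Lemma 5 and (1), the potential never increases in Phase 3, and it ends at $M$. Hence Phase 2 ends with at least $M$ tokens. It therefore lost none, and the Turing machine accepts.

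Conversely, suppose that the Turing machine accepts. We use clean tapes and no losses. In a round starting at $(v,n)$, we apply the steps $u0\to u$ and $u\to u\langle n+1\rangle$ until a step yields a word of length at most $n$. By Lemma 3, this word is $P_n(v)$. The last step uses R3, since $u\langle n+1\rangle$ is too long. Phase 1 thus ends with $M$ tokens, which suffice for Phase 2 by Lemma 4. Phase 3 retraces Phase 1, halving the tokens when it undoes the last step of a round. ∎

### 6.2 Upper-bound

**Theorem 5.** *If $\mathbb D$ is disequational, then $\mathtt{Reach}^{rw}[\mathbb D]$ is in $\mathbf F_{\omega^{\omega^2}}$.*

For a finite set $\Sigma$, let $(\sigma,n)\le(\sigma',n')$ mean that $\sigma=\sigma'$ and $n\le n'$. For words over $\Sigma\times\mathbb N$, write $u\sqsubseteq v$ if $u$ is letterwise below a subsequence of $v$. A sequence $u_0,u_1,\dots$ is *bad* if there are no $i<l$ with $u_i\sqsubseteq u_l$. Let $G_\alpha$ be defined like $F_\alpha$, but with $G_0(n)=2n$.

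**Lemma 6.** *There is a polynomial $\pi$ with the following property. If $u_0,\dots,u_L$ is bad, and the length of $u_i$ and all numbers in it are at most $(n+i)^2$, then $L\le G_{\omega^{\omega^2}}(\pi(n+|\Sigma|))$.*

The proof is in Appendix D. It remains to extract such a sequence from a shortest run.

**Load buffers.** By [2, Theorem 3.4], TSO reaches the same control states as the following semantics. A write updates the memory immediately and appends an *own* message to the writer's FIFO buffer. At any time, the current value of a variable may be appended to a buffer as a *plain* message, and the oldest message of a buffer may be deleted. A read of $x$ uses the newest own message on $x$. If there is none, it uses the oldest message of the buffer, which must be a plain message on $x$.

The theorem is stated for finite data. It applies here because a run uses finitely many values, so the registers can be stored in the control states.

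We make two changes. An own message is discarded when a newer own message on the same variable enters its buffer, and plain messages may be *dropped* anywhere. Neither change affects reachability, because the original semantics can keep these messages unread and delete them when they become oldest. We do not count drops as steps.

*Proof of Theorem 5.* We identify $D$ with a subset of $\mathbb Q$ and refine the colours so that each is infinite or a singleton.

We write a configuration as a word of labelled values, listing the registers, the variables, and then the buffers. A label records:

- the register or variable at that position or, for a message, its thread, variable and kind;
- the colour of the value;
- the control states of all threads, and which threads have own messages on which variables.

The set $\Sigma$ of labels has exponential size. If a subsequence of a configuration $e$ has the labels of some configuration, then it is obtained from $e$ by dropping plain messages.

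Take a successful run with the least number $L$ of steps. Let $e_i$ be the configuration $i$ steps before its end, with all plain messages that are never read again dropped. The distance from $e_i$ to the target is exactly $i$. Each step reads at most one message, so $|e_i|\le n+i$, where $n$ is polynomial in the size of the program. Let $\sigma_i$ be the label word of $e_i$.

*Separating polynomials.* Let $p_i=\prod(X_a-X_b)$, where the product ranges over the positions $a<b$ that hold different values in $e_i$. Suppose that $e$ has label word $\sigma_i$ and $p_i(e)\neq0$. Then $e$ can copy the last $i$ steps of the run, maintaining the same labels and at least the same disequalities. To copy a guess, it takes a fresh value of the same colour, or the same value if the colour is a singleton. All tests succeed because $\mathbb D$ is disequational.

Let $I_i$ be the ideal of rational polynomials in $|e_i|$ variables that vanish on every subsequence with label word $\sigma_i$ of every $e_l$ with $l>i$. Since $e_l$ cannot reach the target in $i$ steps, we have $p_i\in I_i$. Also, $p_i(e_i)\neq0$.

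*Leading monomials.* Order monomials by total degree and then lexicographically. Among the polynomials in $I_i$ that do not vanish on $e_i$, choose $q_i$ with the least leading monomial. Its degree is at most $\deg p_i\le(n+i)^2$. Pairing $\sigma_i$ with the exponents of this monomial gives a word $u_i$ over $\Sigma\times\mathbb N$.

Suppose that $u_i\sqsubseteq u_l$ for some $i<l$, by an increasing map $f$ of positions. Increasing renamings of variables preserve the monomial order. We can therefore multiply $q_i(X_{f(1)},X_{f(2)},\dots)$ by a monomial and a scalar to obtain a polynomial $q$ with the same leading term as $q_l$.

For $r\ge l$, every subsequence of $e_r$ with label word $\sigma_l$ restricts along $f$ to one with label word $\sigma_i$, on which $q_i$ vanishes. Hence $q\in I_l$ and $q(e_l)=0$. Then $q_l-q$ lies in $I_l$, does not vanish on $e_l$, and has a smaller leading monomial than $q_l$. This is a contradiction.

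So $u_0,\dots,u_L$ is bad, and Lemma 6 bounds $L$. We guess a run within this bound, representing each value by its colour and a name. By [18, Corollary 4.3 and Lemma 4.6], neither the use of $G$ in place of $F$, nor nondeterminism, nor polynomial overhead changes the class $\mathbf F_{\omega^{\omega^2}}$. ∎

## 7 The Classification

*Proof of Theorem 1.* Over a one-element theory, each transition is either always possible, perhaps after flushing the buffer, or never possible. Both problems are then graph reachability.

In the other rows, the core $\mathbb C$ has at least two elements, so Lemma 1 applies with $U=C\setminus\{0\}$. In the second row, hardness follows from the $\mathbf F_{\omega^\omega}$-hardness of lossy channel systems [10], whose channels can be stored on one tape. Membership is the known bound for finite data [7, 19].

In the last two rows, $U$ contains distinct elements $d_0,d_1,\dots$. With equality available, the pairs $w_i=(d_i,d_i)$ form a seal, where $\mathsf{Int}$ is equality and $\mathsf{Br}$ is disequality on $U$. So $\mathtt{Reach}[\mathbb D]$ is undecidable by Theorem 3.

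In the third row, Theorem 4 applies to $\mathbb C$, and Theorem 5 applies to the equivalent disequational theory. In the last row, $\mathbb C$ is not disequational, so Lemma 2 and Theorem 3 apply. ∎

For example, the random graph with only its edge relation is equivalent to $(\mathbb N,\{\neq\},0)$ and belongs to the third row. The homogeneous triangle-free graph belongs to the last row. Indeed, its chromatic number is infinite, while a triangle-free disequational graph is properly coloured by its infinite and singleton colours.

*Proof of Theorem 2.* If $\mathsf{Rl}\subseteq\{=,\le\}$, the theory is equivalent to its restriction to $\{0\}$. If $\mathsf{Rl}=\{\neq\}$, we may take $D=\mathbb N$, since a run uses finitely many values. Theorem 1 then applies. Two cases remain.

Suppose that $\mathsf{Rl}$ contains a relation $\prec$ that is $<_n$, or $\le_n$ with $n\ge1$. Put $g=n+1$ and $U=\{x\mid0\prec x\}$. The pairs $w_i=((2i+2)g,(2i+1)g)$ form a seal, where $\mathsf{Int}(x,y)$ is $y\prec x$ and $\mathsf{Br}(x,y)$ is $x\prec y$.

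Otherwise, $\mathsf{Rl}$ contains $\neq$ and one of $=$ and $\le$. Then equality is definable, and the pairs $(i+1,i+1)$ form a seal over $U=D\setminus\{0\}$. ∎

Theorem 1 does not extend to arbitrary theories.

**Proposition 1.** *There is a data theory $\mathbb D$, not equivalent to any finite theory, for which $\mathtt{Reach}[\mathbb D]$ is decidable.*

*Proof.* For a real $r\ge2$, let $\mathbb D_r$ be the circle $\mathbb R/r\mathbb Z$ with the relation "at distance at least $1$". Scaling gives a homomorphism $\mathbb D_r\to\mathbb D_{r'}$ for $r\le r'$. For rational $r$, this graph is equivalent to a computable finite graph, the circular clique. For irrational $r$, it is equivalent to no finite graph, because its circular chromatic number is $r$ and that of a finite graph is rational [21].

Enumerate all instances and all rationals, and start with the interval $[2,3]$. At stage $i$, decide instance $i$ at the midpoint of the current interval. Keep the upper half if the answer is yes, and the lower half otherwise. Then shrink to a nondegenerate closed rational interval that avoids the $i$-th rational. The intervals converge to an irrational $r$. The answer computed at stage $i$ is the answer to instance $i$ over $\mathbb D_r$. ∎

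## 8 Conclusion

We classified state reachability under TSO for all ω-categorical data theories and for the numerical theories of [3]. Within these classes, the only decidable theories that go beyond finite data are, up to equivalence, the disequational ones, and only for programs without atomic read-writes. Their complexity is exactly $\mathbf F_{\omega^{\omega^2}}$.

Our lower bound uses a growing number of shared variables. The complexity for a fixed number of variables is left open, as is the corresponding classification for weaker memory models.

## A Proof of Lemma 2

Finite theories are disequational, so assume that $\mathbb C$ is infinite and has no seal.

**Step 1: splicing preserves orbits.** Let $c$ be a tuple and let $w_0,w_1,\dots$ be $m$-tuples, such that all their entries together are distinct and nonzero. We claim that, along some infinite subsequence, all tuples
$$(c,w_{i_1}(1),\dots,w_{i_m}(m)),\qquad i_1\le\dots\le i_m,$$
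lie in one orbit.

By Ramsey's theorem, we may assume that the orbit depends only on the jump set $J=\{t\mid i_t<i_{t+1}\}$. Call this orbit $O_J$, and let $O$ be the orbit for $J=\{1,\dots,m-1\}$. If the claim fails, choose an inclusion-maximal $J$ with $O_J\neq O$, and choose $s\in\{1,\dots,m-1\}\setminus J$. Put
$$w'_i(t)=w_{mi+|J\cap\{1,\dots,t-1\}|}(t).$$
Then $(c,w'_i)\in O_J$. Splicing the $w'_i$ with a jump at $s$ gives a splice of the $w_i$ whose jump set contains $J\cup\{s\}$, so it lies in $O$. Both orbits consist of proper tuples and are definable. They form a seal, a contradiction.

**Step 2: there are finitely many colours.** Write $a\sim b$ if $a=b$ or the transposition of $a$ and $b$ is an automorphism. This is an equivalence relation, and $\{0\}$ is a class.

Let $a\not\sim b$ be nonzero. The transposition moves some tuple out of some relation. Let $c$ list the other nonzero values of that tuple. Then $(c,a,b)$ and $(c,b,a)$ are proper and lie in different orbits. We call $c$ a *witness*. Its length is bounded by the largest arity.

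Suppose that there is an infinite sequence of pairwise inequivalent nonzero elements. We thin it out in rounds. In round $l$, let $a_l,b_l$ be its first two elements, and let $c_l$ be a witness for them. Remove all these values from the sequence. By Ramsey's theorem, pass to a subsequence $e_0,e_1,\dots$ such that all $(c_l,e_i,e_j)$ with $i<j$ lie in one orbit $Q_l$.

Apply Step 1 to $c_l$ and the pairs $(e_{2i+1},e_{2i})$. For some $i<j$, the tuples $(c_l,e_{2i+1},e_{2i})$ and $(c_l,e_{2i+1},e_{2j})$ lie in the same orbit, which is $Q_l$. So $Q_l$ is closed under exchanging the last two entries. Consequently,
$$(c_l,a_l,b_l)\notin Q_l,\qquad (c_l,a_{l'},b_{l'})\in Q_l\quad\text{for }l<l'.\tag{2}$$

Now pass to a subsequence of the proper tuples $(c_l,a_l,b_l)$ in which all have the same length and each coordinate is constant or injective. The last two coordinates are injective. By thinning further, we make all entries in the injective coordinates distinct.

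Apply Step 1 with the constant coordinates as the fixed tuple. It gives $l<l'$ such that $(c_l,a_l,b_l)$ and $(c_l,a_{l'},b_{l'})$ lie in the same orbit. This contradicts (2), so $\sim$ has finitely many classes.

As colours, take the infinite classes and the singletons of the remaining elements. Every colour-preserving permutation of finite support is an automorphism. Membership of a tuple in a relation therefore depends only on its colours and its pattern of equalities.

**Step 3: relations need no equalities.** Let $u$ belong to a relation $\mathsf{rl}$. Obtain $u'$ by replacing some, but not all, occurrences of a value $a$ with a value $b$ of the same colour that does not occur in $u$. Suppose that $u'\notin\mathsf{rl}$.

Let $c$ list the other nonzero values of $u$. Turning $c,a,b$ into variables in $\mathsf{rl}(u')$ gives a definable relation $\mathsf{Int}$. It contains $(c,a,a)$ and is disjoint from the orbit $\mathsf{Br}$ of $(c,a,b)$. Choose distinct elements $d_0,d_1,\dots$ of the colour of $a$, outside $c$. The pairs $(d_i,d_i)$ form a seal, a contradiction.

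So $u'\in\mathsf{rl}$. By repeating such replacements, we see that $\mathsf{rl}$ contains every tuple that has the colours of $u$ and satisfies the disequalities of $u$. Hence $\mathsf{rl}$ is a finite union of conjunctions of colour tests and disequalities. ∎

## B Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** We encode an admissible word $w$ by the sequence of numbers $\mathrm{code}_{\omega k}(w)$. Here $\mathrm{code}_0(0^d)=d$ and, for $a>0$ and segments $w_i$ without $a$,
$$\mathrm{code}_a(w_0\,a\,w_1\cdots a\,w_d)=d,\ \mathrm{code}_{a[d]}(w_0),\ \dots,\ \mathrm{code}_{a[d]}(w_d).$$
Admissibility says exactly that, throughout this recursion, the letters of each $w_i$ are at most $a[d]$.

The code lists a tree in preorder, and each prefix determines the letter of the next node or the end of the code. The order on admissible words is therefore the lexicographic order on their codes. The entries of the code sum to $|w|$.

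The last entry counts the trailing zeros of the word. The codes of $u$ and $u0$ differ by one in this entry, so these words are adjacent.

Now let $v$ end in a nonzero letter. Its longest nondecreasing suffix begins with a maximal run of equal letters. This run is a node of the tree, and all later nodes are empty words. So the code of $v$ has the form $\tau,e,0,\dots,0$, where $e>0$ is the length of the run.

In the first form of $v$, the node after the run is its first child. In the second form, the run consists of zeros, and the next node is the segment following $a$. In both cases, that node has letter $b$. Thus $v\langle\ell\rangle$ is the admissible word with code $\tau,e-1,\ell,0,\dots,0$, and it is smaller than $v$.

If $v\langle\ell\rangle\le z<v$, the code of $z$ starts with $\tau,e-1,\ell'$ for some $\ell'\ge\ell$. Hence $|z|\ge\ell$. ∎

**Proof of Lemma 4.** Let $\beta=\omega^{\omega(N+1)}$, so that $F_{\omega^{\omega^2}}(N)=F_\beta(N)$. We construct a long descending sequence of admissible words, adapting the encoding of ordinals in [14].

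For $\gamma=\omega^{\gamma_1}+\dots+\omega^{\gamma_r}\le\beta$ with $\gamma_1\ge\dots\ge\gamma_r$, let $y_\gamma$ be the word with letters $\gamma_r+1,\dots,\gamma_1+1$. The following procedure $\mathrm{Run}(\gamma,n)$ rewrites an admissible word $x\,0\,y_\gamma$ into $x\,y_\gamma$.

- If $\gamma=0$, delete the $0$.
- If $\gamma=\delta+1$, then $y_\gamma=1\,y_\delta$. Replace $0\,1$ by $1\,0^{n+1}$. Then call $\mathrm{Run}(\delta,\cdot)$ with the arguments $n,F_\delta(n),\dots,F^n_\delta(n)$ in turn.
- If $\gamma$ is a limit, write $y_\gamma=a\,y$ and $y_{\gamma(n)}=z\,y$. If $\gamma_r$ is a successor, then $z=(a-1)^{n+1}$, and we put $z'=\varepsilon$. If $\gamma_r=\omega(j+1)$, then $z$ is the letter $\omega j+n+2$, and we let $z'$ consist of $n+1$ copies of $\omega(j+1)$. Replace $0\,a$ by $a\,z'\,0\,z$, call $\mathrm{Run}(\gamma(n),n)$, and finally delete $z'z$ in one step.

Every step either deletes letters or replaces $0\,a$ by $a$ followed by smaller letters. So every step makes the word smaller.

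All words are admissible. Inserting smaller letters directly after $a$ separates no old letter from its keys. A new successor letter $a-1$ shares the scope of $a$, and a new letter $\omega j+n+2$ has its keys in $z'$. The final word $x\,y_\gamma$ is admissible because $x\,0\,y_\gamma$ is.

By induction on $\gamma$, the call $\mathrm{Run}(\gamma,n)$ takes at least $F_\gamma(n)-n$ steps. Thus $\mathrm{Run}(\beta,N)$, started on $v_0=0\,y_\beta$, yields
$$\top>v_0>\dots>v_L\qquad\text{with } L\ge F_\beta(N)-N.$$
By the same estimate, a call that starts after $i$ steps has argument at most $N+i$. A step with argument $n$ adds at most $n+2$ letters. Hence
$$|v_i|\le2+i(N+i+2)\le2^in_0.$$
By monotonicity of $\Phi$,
$$M\ge\Phi(v_0,2n_0)\ge\dots\ge\Phi(v_L,2^{L+1}n_0)\ge L+n_0>F_\beta(N).\qquad∎$$

## C Proof of Lemma 5

**Losses.** A loss cannot create tokens. Suppose that a $K_j$-cell is lost, and consider the maximal factor around it with labels at most $K_j$. Its height word loses one occurrence of its largest letter $\omega j$. It therefore becomes smaller, whatever happens to its other letters. Heights outside this factor are unchanged.

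Suppose that an $S_j$-cell is lost, and consider it together with the adjacent maximal factors with labels at most $K_j$. This factor loses its only letter above $\omega j$, so it becomes smaller. Outside it, raw heights are unchanged and heights do not increase.

In both cases $h$ decreases, because the order is compatible with concatenation.

**Implementation.** R3 removes or adds a final $K_0$-cell, which affects no other height.

For R0–R2, the machine guesses the label of $a$. If this label is $S_j$, let $c_1,\dots,c_p$ be the keys of the scope in which the rewriting takes place. The machine chooses $a=\omega j+m$ with $1\le m\le p+1$ by pinning the keys $c_{m-1}$ and $c_m$, as far as they exist. It also pins the cells to be tested below.

The rewriting pass checks that the pins are correctly placed and that the displayed source cells have the labels required by the rule. These are regular conditions on labels and marks. We define $m$, $a$ and $b$ from the tape $T$ read in this pass, so earlier losses are irrelevant.

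The same pass verifies the following bounds on raw heights, for those cells that exist in the source:

- the cell for $a$ has raw height at least $a$;
- the first cell of $b^\ell$ has raw height at least $b$;
- the first cell of $y$ has raw height at least $a$;
- in R1, the last cell of $x$ has raw height greater than $a$.

Each bound is either settled by the labels or verified by comparing a pinned value with an initial segment of the keys. In the last item, a cell with the same label $S_j$ as $a$ requires $m\le p$ and is compared with $c_1,\dots,c_m$. If $a$ is a limit, the first cell of $b^\ell$ is compared with all keys of its scope.

The pass writes the displayed cells of the target as follows. An $S$-cell receives the value of the appropriate pinned key, or a guessed value if its index exceeds the number of keys. A new $K$-cell receives a guessed value. A $K$-cell for $a$ that occurs on both sides of the rule keeps its value. When the target contains $b^\ell$, the machine chooses $\ell\ge1$ freely. The labels to the right of the cursor remain nondecreasing.

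**Part 1.** The raw heights in $x$ and $y$ do not change, because no cell there gains or loses a key. For R0 this is immediate. In R1 and R2, all added or removed cells have labels at most that of $a$. They are neither keys nor scope boundaries for $S$-cells whose label is at least that of $a$, and this covers all $S$-cells of $y$. The $S$-cells of $x$ with smaller labels are separated from the change by the last cell of $x$ in R1, and by the cell for $a$ in R2. The $K_0$-cell in R2 is neither a key nor a boundary.

Form the instance from $a$, $b$, $\ell$, the heights of $x$, and the running maxima of the raw heights of $y$ alone. Its words are admissible, and the tests establish its side conditions.

Its source is letterwise at most $h(T)$. For the cells of $b^\ell$, this follows from the test on the first one, since they lie to the right of the cursor.

Its target is letterwise at least $h(T')$. Indeed, each displayed cell has at most its intended height. These heights are at most $a$, so they do not raise the running maxima in $y$.

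**Part 2.** On a clean tape, lose nothing, place the pins according to the given instance, and choose every guessed value fresh. This is possible because $U$ is infinite. All tests succeed. Since the keys are distinct, every written cell has exactly its intended raw height, and the resulting tape is clean. ∎

## D Proof of Lemma 6

We use residuals, in the manner of [19], to turn the bad sequence into a descending sequence of ordinals. All sums of ordinals below are natural sums.

For $b:\Sigma\to\mathbb N\cup\{\omega\}$, let
$$A_b=\{(\sigma,m)\mid m<b(\sigma)\},\qquad \rho(b)=\sum_\sigma b(\sigma)<\omega^2.$$
For a letter $z=(\sigma,m)\in A_b$, obtain $b/z$ by lowering $b(\sigma)$ to $m$. Then $A_{b/z}$ consists of the letters of $A_b$ that are not above $z$, and $\rho(b/z)<\rho(b)$.

An *atom* is either $A_b^?=A_b\cup\{\varepsilon\}$, of rank $\rho(b)$, or $A_b^*$, of rank $\omega^{\rho(b)+2}$. A *product* is a concatenation of atoms, and its rank is the sum of their ranks. A finite family of products $P$ has rank $\sum_P\omega^{\mathrm{rank}(P)}$. This is below $\alpha=\omega^{\omega^{\omega^2}}$.

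We construct families $\mathcal P_i$ whose union contains $u_i,\dots,u_L$, starting with the single product $(\Sigma\times\mathbb N)^*$. Given $\mathcal P_i$, choose a product $B_1\cdots B_r$ in it that contains $u_i$, and factor $u_i=v_1\cdots v_r$ accordingly. If a later word $u_l$ lies in this product, then $u_i\not\sqsubseteq u_l$. Hence, for some $j$ with $v_j\neq\varepsilon$, the $j$-th factor of $u_l$ is not above $v_j$. There are two cases.

- If $B_j=A_b^?$ and $v_j=z$, this factor lies in $A_{b/z}^?$.
- If $B_j=A_b^*$ and $v_j=z_1\cdots z_h$, greedy matching shows that it lies in $A_{b/z_1}^*\,A_b^?\,A_{b/z_2}^*\cdots A_b^?\,A_{b/z_h}^*$.

In both cases, the replacement for $B_j$ has smaller rank than $B_j$. We obtain $\mathcal P_{i+1}$ by replacing the chosen product with one new product for each $j$ with $v_j\neq\varepsilon$. The rank of the family strictly decreases.

This step adds at most $|u_i|$ products, each with at most $2|u_i|$ additional atoms. All new finite bounds are numbers occurring in $u_i$. So all coefficients in the hereditary Cantor normal form of the rank of $\mathcal P_i$ are bounded by a fixed polynomial in $n+|\Sigma|+i$. They are therefore at most $2^in_1$, where $n_1=\pi(n+|\Sigma|)\ge2$ for a suitable polynomial $\pi$.

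By [17, Theorem 3.3], a descending sequence below $\alpha$ whose $i$-th term has coefficients at most $g^i(n_1)$ has length at most the Cichoń function $g_\alpha(n_1)$, provided that $n_1$ bounds the coefficients of $\alpha$. For $g(x)=2x$, this is at most the Hardy function $g^\alpha(n_1)=G_{\omega^{\omega^2}}(n_1)$. ∎
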